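# An Elementary Proof of Exact Smoothing for Parsimonious Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short self-contained proof is given of the exact smoothing theorem of Bradley, Mangasarian and Rosen. A concave function, bounded below on a nonempty polyhedral set, is minimized together with a nonnegatively weighted count of the nonzero variables. The theorem says that if the count is replaced by a concave exponential with a sufficiently large finite parameter, then the smooth problem has a vertex solution that also solves the original problem. Here "vertex" refers to the lifted polyhedron of the original proof, and an example shows that it cannot refer to the feasible set itself. Our proof observes that the count is concave on each orthant, so that a single one-dimensional argument reduces both problems to the same finite set. It cites no theorem, covers all large values of the parameter, and allows the feasible set to contain lines.

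**Keywords** Minimal cardinality, concave minimization, exact smoothing

## 1 Introduction

Many estimation problems ask for an approximate solution of a linear system $Ax=b$ that uses few columns of $A$. Bradley, Mangasarian and Rosen [2] model this task as

$$\min_{x\in R^n}\ (1-\lambda)\|Ax-b\|_1+\lambda e'|x|_*,\qquad \lambda\in[0,1), \tag{1}$$

where $e'|x|_*$ is the number of nonzero components of $x$. They replace this discontinuous term by $e'(e-\varepsilon^{-\alpha|x|})$. Their principal result [2, Theorem 2.1] is that a finite value of $\alpha$ then yields an exact solution. It is stated for any concave function that is bounded below on a polyhedral set containing no lines.

The proof in [2] doubles the number of variables to make the smooth objective concave. It then invokes the theorem that a concave function, bounded below on a nonempty polyhedral set without lines, attains its minimum at a vertex [8, Corollaries 32.3.3 and 32.3.4]. Finally it extracts a vertex that is optimal along a sequence $\alpha_i\uparrow\infty$, and passes to the limit in a chain of inequalities based on the fact that the exponential underestimates the step function.

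Related results were obtained by Mangasarian [5] for minimum-support solutions and by Rinaldi, Schoen and Sciandrone [7] for other concave approximations. Le Thi, Pham Dinh, Le and Vo [4, Theorem 1] isolate the subsequence and limit argument for a general class of approximations. Peng, Yue and Li [6] treat $\ell_p$ minimization subject to $Ax=b$ by means of an auxiliary polytope and Bauer's maximum principle.

Our starting point is that the discontinuous problem needs no separate treatment. The step function is concave on the nonnegative half-line, so the original and the smooth objectives are all concave on each orthant. Moving along lines in the original variables reduces every one of them to the same finite set of points. On a finite set, pointwise convergence eventually preserves every strict inequality, and this completes the argument. The vertex theorem of [8], the subsequence and the chain of inequalities all drop out. The added variables appear only at the end, to express the conclusion in the terms of [2].

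The ingredients are classical. The use of a finite candidate set together with pointwise convergence is already in [2]. Concavity of the step function on the half-line underlies the fixed charge problem of Hirsch and Dantzig [3]. Collecting the vertices of the pieces on which an objective is concave goes back at least to Zangwill [9]. Moving until one more constraint is active is the textbook proof that linear programs have vertex solutions [1, Section 2.6]. What we offer is their combination into a simpler complete proof of Theorem 2.1 below. The supplements in Section 3 are not needed for that proof.

Our notation follows [2]. A prime denotes transposition, $e$ is a vector of ones, $\varepsilon$ is the base of the natural logarithm, and $C_i$ is row $i$ of a matrix $C$. The step function $t_*$ equals $1$ for $t>0$ and $0$ otherwise. Absolute values, exponentials and the step function act on vectors componentwise. A constraint is *active* at a point if it holds there with equality. A *vertex* of a polyhedral set is a point of the set that is the only solution of its active constraints, read as equations.

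## 2 The Original Problem and Its Smoothing

Let $S=\{s\in R^k\mid Cs\ge d\}$, where $C$ has $\ell$ rows. We compare the problem

$$\min_{s\in S}\ F_\infty(s):=f(s)+\mu h'|s|_* \tag{2}$$

with its smooth approximation, defined for $0<\alpha<\infty$ by

$$\min_{s\in S}\ F_\alpha(s):=f(s)+\mu h'(e-\varepsilon^{-\alpha|s|}). \tag{3}$$

Note that $F_\alpha(s)\to F_\infty(s)$ for each $s$ as $\alpha\to\infty$. The vertex solutions of (3) constructed in [2] are those of its lifted form

$$\min_{(s,z)\in T}\ f(s)+\mu h'(e-\varepsilon^{-\alpha z}),\qquad T:=\{(s,z)\mid s\in S,\ -z\le s\le z\}. \tag{4}$$

Consider the $\ell+k$ equations

$$C_is=d_i,\quad i=1,\ldots,\ell,\qquad\qquad s_j=0,\quad j=1,\ldots,k. \tag{5}$$

Call a point of $S$ a *corner* if it is the only solution of those equations in (5) that are active at it. Each corner is determined by a subset of (5), so the set $V$ of corners is finite.

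**Theorem 2.1 Exact Smoothing at a Vertex** *Let $S$ be a nonempty polyhedral set, let $f$ be real-valued, concave and bounded below on $S$, let $h\ge0$ and let $\mu>0$. Then there is a finite $\alpha_0>0$ such that, for every $\alpha\ge\alpha_0$, some corner $v$ solves both (3) and (2). Moreover, $(v,|v|)$ is a vertex of $T$ and solves (4).*

**Proof** We first show that, for every $\alpha\in(0,\infty]$,

$$\text{for each } u\in S \text{ there is a } v\in V \text{ with } F_\alpha(v)\le F_\alpha(u). \tag{6}$$

If $u$ is not a corner, the equations active at $u$ hold on a whole line through $u$. Move from $u$ along this line, in each direction, until a further equation of (5) becomes active, and let $I$ be the closed interval swept out. At least one of the two moves ends, because some coordinate is nonconstant on the line, and so is nonzero at $u$ and zero elsewhere. Thus $I$ is a segment or a half-line.

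No $C_is-d_i$ and no $s_j$ takes both signs on $I$. Hence $I\subset S$ and $|s|$ is affine on $I$. Both $1-\varepsilon^{-\alpha t}$ and its pointwise limit $t_*$ are concave and nonnegative for $t\ge0$, so $F_\alpha$ is concave and bounded below on $I$. It is therefore smallest at an endpoint. On a segment this follows from the definition of concavity. On a half-line it holds because a concave $g$ on $[0,\infty)$ with $g(t)<g(0)$ has $g(nt)\le g(0)-n(g(0)-g(t))\to-\infty$.

Replacing $u$ by that endpoint does not increase $F_\alpha$ and strictly enlarges the set of active equations. After at most $\ell+k$ replacements we reach a corner. This proves (6), and shows that $V$ is nonempty.

Since $V$ is finite and $F_\alpha\to F_\infty$ pointwise, there is a finite $\alpha_0>0$ such that

$$F_\infty(w)<F_\infty(v)\ \Longrightarrow\ F_\alpha(w)<F_\alpha(v),\qquad\forall\, v,w\in V,\ \ \forall\,\alpha\ge\alpha_0. \tag{7}$$

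For $\alpha\ge\alpha_0$, let $v$ minimize $F_\alpha$ on $V$. By (7) it also minimizes $F_\infty$ on $V$. By (6) it minimizes both functions on $S$.

It remains to restate this for (4). The constraints of $T$ active at $(v,|v|)$ include the equations $C_is=d_i$ active at $v$, and include $z_j=s_j=-z_j$ whenever $v_j=0$. These force $s=v$, since $v$ is a corner, and the active constraints $z_j=\pm s_j$ then force $z=|v|$. So $(v,|v|)$ is a vertex of $T$. It solves (4), because $z\ge|s|$ on $T$ makes the objective at least $F_\alpha(s)\ge F_\alpha(v)$, with equality at $(v,|v|)$. $\square$

For $0<\lambda<1$, the theorem applies to problem (1) through the choices made in [2]:

$$s=\begin{pmatrix}x\\y\end{pmatrix},\quad S=\{s\mid -y\le Ax-b\le y\},\quad f(s)=e'y,\quad h=\begin{pmatrix}e\\0\end{pmatrix},\quad\mu=\frac{\lambda}{1-\lambda}. \tag{8}$$

## 3 Further Consequences

### 3.1 Exactness of Every Smooth Solution

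The same construction gives a threshold for $\alpha$ and extends exactness from one solution of (3) to all of them. The use of strict concavity and of the smallest nonzero vertex coordinate for this purpose appears, in the $\ell_p$ setting, in [6].

Let $F^*=\min_{v\in V}F_\infty(v)$, which by (6) is the minimum of (2). Since $V$ is finite, there are $\delta>0$ and $\gamma>0$ such that every nonzero coordinate of a corner has absolute value at least $\delta$, and every corner $v$ has either $F_\infty(v)=F^*$ or $F_\infty(v)\ge F^*+\gamma$.

**Theorem 3.1 Threshold for the Smoothing Parameter** *Under the assumptions of Theorem 2.1, let $0<\alpha<\infty$ satisfy $\mu(h'e)\varepsilon^{-\alpha\delta}<\gamma$. Then every solution of (3) solves (2).*

**Proof** On $V$ we have $0\le F_\infty-F_\alpha\le\mu(h'e)\varepsilon^{-\alpha\delta}<\gamma$. Let $w$ be a corner with $F_\infty(w)=F^*$. If a corner $v$ solves (3), then

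$$F_\infty(v)<F_\alpha(v)+\gamma\le F_\alpha(w)+\gamma\le F^*+\gamma, \tag{9}$$

and so $F_\infty(v)=F^*$.

Now let $u$ solve (3) without being a corner, and form $I$ as in the proof of (6). The concave function $F_\alpha$ attains its minimum over $I$ at the interior point $u$, so it is constant on $I$. Each of its concave summands is then affine on $I$. Since $1-\varepsilon^{-\alpha t}$ is strictly concave, $|s_j|$ is constant on $I$ whenever $h_j>0$. Hence $f$ and $F_\infty$ are constant on $I$ as well. The replacements in the proof of (6) therefore change neither $F_\alpha$ nor $F_\infty$, and they end at a corner $v$ solving (3). Thus $F_\infty(u)=F_\infty(v)=F^*$. $\square$

### 3.2 Observations

The following remarks concern the scope of Theorem 2.1.

1. The last sentence of the proof in [2] infers from a vertex $(\bar s,\bar z)$ of $T$ that $\bar s$ is a vertex of $S$. This inference fails, and the theorem is false if "vertex" is read that way. For $S=[-1,1]$, $f=0$ and $h=\mu=1$, the only solution of (2), and of (3) for every $\alpha$, is $s=0$. This point is not a vertex of $S$, although $(0,0)$ is a vertex of $T$.

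2. A vertex of $S$ itself is obtained if $S$ contains no lines and no coordinate $s_j$ with $h_j>0$ takes both signs on $S$. In that case delete the equations $s_j=0$ from (5), so that the corners become the vertices of $S$. Every $F_\alpha$ is now concave on $S$, and the absence of lines ensures that one of the two moves ends. The proof of (6) and (7) is otherwise unchanged.

3. One corner serves for all sufficiently large $\alpha$. For two corners $v$ and $w$, the difference $F_\alpha(v)-F_\alpha(w)$ is a finite linear combination of real exponentials in $\alpha$. It is thus identically zero or eventually of one sign, so the set of minimizers of $F_\alpha$ on $V$ is eventually constant.

4. The proof of (6) and (7) uses only that the functions $1-\varepsilon^{-\alpha t}$ are concave and nonnegative on $[0,\infty)$ and converge pointwise there to $t_*$. The existence of a common corner solution therefore also holds for $\min\{1,\alpha t\}$, and for $t^{1/\alpha}$ with $\alpha\ge1$.

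## 4 Conclusion

For a concave function bounded below on a nonempty polyhedral set, the problem with a nonnegatively weighted count of nonzero variables and all of its exponential smoothings attain their minima on one finite set of corners. Establishing this takes only the definition of concavity on an interval. The exact smoothing theorem of [2] then follows by comparing finitely many convergent values.
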